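\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Hardness of Speed Scaling with a Sleep State on Prescribed Window Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In \emph{speed scaling with a sleep state}, preemptive jobs must be processed within their time windows using as little energy as possible. Running at speed $s$ takes power $P(s)$, and waking up takes energy $C>0$. Kumar and Shannigrahi showed that the problem stays NP-hard when $C$ and a strictly convex $P$ are fixed. We ask how much of this hardness survives if the \emph{pattern} of the instance, that is, the order of its arrival times and deadlines, is prescribed as well.

Fix an efficiently computable processor with $P(0)>0$, $P''>0$ and a finite critical speed. We attach an easily computed number $\nu$ to each pattern and prove two bounds. Every partition instance with at most $\frac1{12}\log_2\nu$ integers reduces to a scheduling instance with exactly that pattern. Conversely, the optimal energy can be computed to $b$ bits in time $\nu^2$ times a polynomial in $b$ and the input size. Under a non-uniform form of the Exponential Time Hypothesis, this computation therefore takes polynomial time on a class of patterns if and only if $\nu$ is polynomially bounded on the class. Unconditionally, the problem is NP-hard when each window meets at most four others, and polynomial when each meets at most three.
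\end{abstract}

\section{Introduction}

We consider a processor that has an adjustable speed and a sleep state. While active at speed $s\ge0$, it uses $P(s)$ units of energy per unit time. Sleeping is free, but each wake-up costs $C>0$. Throughout the paper, $P$ and $C$ are fixed. The function $P$ is non-decreasing and continuously differentiable, with $P(0)>0$ and $P''(s)>0$ for $s>0$. We assume that $P(s)/s$ attains its minimum at a finite \emph{critical speed} $s^*$. For this model and its close relatives, see \cite{albers}, \cite{aho}, \cite{akk}, \cite{bampis}, \cite{bcd}, \cite{bidlingmaier}, \cite{irani}, \cite{ks}, \cite{yao}.

There are $n$ jobs. Job $j$ has a volume $w_j>0$, to be processed preemptively within its \emph{window} $[r_j,d_j]$, and we want the minimum energy $\OPT$. Albers and Antoniadis \cite{albers} showed that this problem is NP-hard, and Kumar and Shannigrahi \cite{ks} showed that it remains so for every fixed processor with $P''>0$. Both reductions use one long window that contains a row of non-overlapping short ones. On the positive side, Antoniadis, Huang and Ott \cite{aho} gave an FPTAS. Bampis et al.\ \cite{bampis} gave an exact $O(n^3)$ algorithm, for $P(s)=s^\alpha+g$, when the deadlines are agreeable, that is, when no window lies in the interior of another. To our knowledge, the arrangements of windows between these two extremes have not been classified.

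In this paper, we determine how far the hardness extends when the arrangement is fixed along with the processor. The \emph{pattern} $\pi$ of an instance is the order, including ties, of its $2n$ arrival times and deadlines. List the inclusion-minimal windows from left to right. The smallest interval containing two consecutive ones is called a \emph{zone}, and a zone is \emph{covered} if it lies in the interior of some window. In each connected component of the instance, count the families of pairwise disjoint covered zones, and let $\nu(\pi)$ be the largest count. We prove that \emph{every} pattern $\pi$ can encode any partition instance with at most $\frac1{12}\log_2\nu(\pi)$ integers (Theorem~\ref{thm:lower}). We also prove that every instance with pattern $\pi$ can be solved in time $\nu(\pi)^2$ times a polynomial (Theorem~\ref{thm:upper}).

Under the hypothesis stated below, it follows that an arbitrary class of patterns can be solved in polynomial time if and only if $\nu$ is polynomially bounded on it (Corollary~\ref{cor:class}). The theorems also give concrete thresholds. The problem is NP-hard even if each window contains at most two others and meets at most four, and it becomes polynomial if either number is lowered (Corollary~\ref{cor:local}). If there are at most $\tau$ pairwise disjoint windows, it can be solved in time $n^{2\tau}$ times a polynomial. Under the Exponential Time Hypothesis (ETH), this exponent cannot be made $o(\tau)$ (Corollary~\ref{cor:tau}).

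Several ingredients come from earlier work. Our zones are maximal gaps of the kind used in the skeletons of Antoniadis, Kumar and Kumar \cite{akk}, who observe, for a processor of fixed speed, that the idle time in such a gap can be made contiguous. Treating the speeds above $s^*$ separately goes back to Irani et al.\ \cite{irani}, and cutting an instance at sleep periods is the basis of \cite{bampis}. The reductions of \cite{albers,ks} make all choices of sleep periods tie with respect to one tangent of the power function, and ours does too. What we add to that idea is a gadget that obtains $\Omega(\log p)$ binary choices from $p$ overlapping zones, and a way to pass work between gadgets without a long job. The form of the classification is modelled on the results of Grohe \cite{grohe} and Marx \cite{marx} for constraint satisfaction.

Instances are rational, but $\OPT$ may be irrational. To \emph{solve} an instance therefore means to compute $\OPT$ within $2^{-b}$, where $b$ is given in unary as part of the input. We assume that $C$, $s^*$, and $P(s)$ and $P'(s)$ for rational $s$, can be computed to this accuracy in polynomial time. This holds for $P(s)=s^\alpha+g$ with rational $\alpha>1$, $g$ and $C$. As in \cite{aho}, energy is counted over the \emph{horizon}, from the first arrival to the last deadline, and the processor is active just before and after the horizon. Each maximal sleep interval thus costs $C$.

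Our reduction starts from the NP-hard \emph{partition problem}, which asks whether some of the positive integers $a_1,\dots,a_k$ add up to $B=\frac12\sum_i a_i$. After doubling the integers, we may assume that $B$ is an integer. The textbook reduction turns a 3-CNF formula with $N$ clauses into a partition instance with $O(N)$ integers of $O(N)$ bits. By \cite{ipz}, ETH is equivalent to the existence of a $\delta>0$ such that satisfiability of these formulas cannot be decided in time $O(2^{\delta N})$. By \emph{non-uniform ETH} we mean that, for some $\delta>0$ and every sufficiently large $N$, deciding it requires circuits of size at least $2^{\delta N}$. We use this stronger form only in Corollary~\ref{cor:class}, because an arbitrary class of patterns may be sparse or undecidable.

\section{Zones and Their Properties}

The distinct arrival times and deadlines cut the horizon into fewer than $2n$ intervals, called \emph{cells}. Let $L_e$ be the length of cell $e$. Given a pattern, every choice of positive lengths and volumes yields an instance with that pattern.

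Let $M_i=[u_i,v_i]$, $1\le i\le m$, be the distinct inclusion-minimal windows, numbered so that $u_1<\dots<u_m$ and $v_1<\dots<v_m$. Write the horizon as $[u_0,v_{m+1}]$. Including one zone at each end, the \emph{zones} are the closed intervals
\[ Z_i=[u_i,v_{i+1}],\qquad 0\le i\le m . \]
Job $j$ \emph{covers} $Z_i$ if $r_j<u_i$ and $v_{i+1}<d_j$. The zones $Z_0$ and $Z_m$ are never covered. A \emph{component} is a connected component of $\bigcup_j(r_j,d_j)$, so each covered zone lies in one component. We define
\[ \nu(\pi)=\max_{K}\ \#\{\text{families of pairwise disjoint covered zones in }K\}, \]
where $K$ ranges over the components and the empty family is counted. This number depends only on the pattern. Counting families by their last zone computes it in polynomial time.

\begin{lemma}\label{lem:zones}
The zones have the following properties.
\begin{itemize}
\item[(a)] The minimal windows contained in $Z_i$ are $M_i$ (if $i\ge1$) and $M_{i+1}$ (if $i<m$).
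\item[(b)] No window and no zone lies in the interior of a zone.
\item[(c)] Every subinterval of the horizon that contains no window lies in a zone.
\item[(d)] If $i<i'<i''$ and $Z_i$ meets $Z_{i''}$, then $Z_{i'}\subseteq Z_i\cup Z_{i''}$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (a) and (d) follow from the ordering of the $u_i$ and the $v_i$. Every window and every zone contains a minimal window, and by (a) the minimal windows in $Z_i$ share an endpoint with $Z_i$. This gives (b).

For (c), let the interval be $[t,t']$. Take the largest $i\ge1$ with $u_i<t$, or $i=0$ if there is none. If $i<m$, then $u_{i+1}\ge t$, and so $v_{i+1}>t'$. If $i=m$, then $v_{i+1}$ is the end of the horizon. In both cases $[t,t']\subseteq Z_i$. \qed
\end{proof}

Put $\rho=P(s^*)/s^*$ and, following \cite{ks}, $R(s)=P(s)-\rho s$. The function $R$ is non-negative and strictly convex, and $R(s^*)=R'(s^*)=0$. We split it as $R=R^-+R^+$, where
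\[ R^-(s)=R(\min\{s,s^*\}),\qquad R^+(s)=R(\max\{s,s^*\}). \]
Both parts are convex and continuously differentiable. The first is non-increasing and the second is non-decreasing.

An \emph{allocation} $x$ divides the volume of each job among the cells of its window. Let $s_e$ be the work allocated to $e$ divided by $L_e$. For a set $S$ of zones, let $V(S)$ be the set of cells that lie in no zone of $S$, and define
\[ E(S,x)=C|S|+\sum_e L_eR^+(s_e)+\sum_{e\in V(S)}L_eR^-(s_e). \]
The next lemma says that a payment of $C$ for a zone buys the right to sleep anywhere in it. Let $W=\sum_j w_j$.

\begin{lemma}\label{lem:formula}
$\OPT=\rho W+\min_{S,x}E(S,x)$.
\end{lemma}
\begin{proof}
Take a feasible schedule, and let $x$ be its allocation. A sleep interval contains no window, so by Lemma~\ref{lem:zones}(c) we can choose a zone containing it. Let $S$ be the set of chosen zones. The wake-ups cost at least $C|S|$. Regard sleep as speed $0$. The power at speed $s$ is then always at least $\rho s+R^+(s)$, and in the cells of $V(S)$ it equals $\rho s+R^+(s)+R^-(s)$. Jensen's inequality in each cell shows that the energy is at least $\rho W+E(S,x)$.

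Conversely, let $S$ and $x$ be given. In each cell $e\notin V(S)$ with $s_e<s^*$, process the work at speed $s^*$ and sleep for the remaining time. Charge this sleep to a zone of $S$ containing $e$. In every other cell, stay active at speed $s_e$. Apart from wake-ups, the energy is $\rho W+E(S,x)-C|S|$. It remains to make the sleep charged to each zone contiguous.

We view the schedule as a set of preemptive tasks of fixed duration. The part of job $j$ processed in one cell is a task with window $[r_j,d_j]$, and it keeps its speed. All the sleep charged to $Z_i$ is one task with window $Z_i$. All the active idle time is one task whose window is the horizon. These tasks have a feasible schedule, and hence the earliest-deadline-first rule schedules them feasibly, however ties are broken \cite{horn}. Their durations add up to the length of the horizon, so no time is left unassigned.

Break ties in favour of the running task. The task of $Z_i$ can then be interrupted only by a task that arrives after $u_i$ and has its deadline before $v_{i+1}$. By Lemma~\ref{lem:zones}(b), there is no such task. The new schedule therefore has at most $|S|$ sleep intervals. \qed
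\end{proof}

We next bound $E(S,x)$ by a tangent of $R$. Convexity gives $\sigma|R'(\sigma)|\le R(0)-R(\sigma)$ for $0<\sigma<s^*$. We can therefore fix a small rational $\sigma$ in this range with $\sigma|R'(\sigma)|\le R(\sigma)/2$. We rescale the unit of work so that $\sigma=1$, and put
\[ \beta=R(1),\qquad \kappa=-R'(1),\qquad \mu=\beta+\kappa . \]
Then $1<s^*$, $0<\kappa\le\beta/2$ and $\mu\le P(0)$. The function $G(s)=R(s)-\mu+\kappa s$ is strictly convex, with $G(1)=G'(1)=0<G''(1)$. Hence there is a rational constant $c_0\in(0,\kappa]$ such that $G(s)\ge c_0(s-1)^2$ on $[0,2]$.

For a set $V$ of cells, let $L(V)$ be its total length, and let $w(V)$ be the total volume of the jobs whose windows contain a cell of $V$. With $V=V(S)$, define
\[ \Delta(S)=L(V)-w(V),\qquad \Lambda(S)=C|S|+\mu L(V)-\kappa w(V). \]
For a fixed pattern and a fixed $S$, these are affine functions of the lengths and volumes. We also use them when some lengths or volumes are zero.

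\begin{lemma}\label{lem:tangent}
For all $S$ and $x$, we have $E(S,x)\ge\Lambda(S)$. If the horizon has length at most $T$, and $|\Delta(S)|\ge 2y$ with $0<y\le T$, then $E(S,x)\ge\Lambda(S)+c_0y^2/T$.
\end{lemma}
\begin{proof}
Let $V=V(S)$, and let $X\le w(V)$ be the work allocated to $V$. Then
\[ E(S,x)\ge C|S|+\sum_{e\in V}L_eR(s_e)
=\Lambda(S)+\kappa\,(w(V)-X)+\sum_{e\in V}L_eG(s_e). \]
The last two terms are non-negative, which proves the first claim. If $w(V)-X\ge y$, the second claim follows from $\kappa y\ge c_0y^2/T$. Otherwise $|X-L(V)|\ge y$. We add the zero term $(T-L(V))G(1)$ and apply Jensen's inequality to get
\[ \sum_{e\in V}L_eG(s_e)\ge T\,G\Big(1+\frac{X-L(V)}{T}\Big)
\ge T\min_{\pm}G\Big(1\pm\frac yT\Big)\ge\frac{c_0y^2}{T}. \]
\qed
\end{proof}

\section{The Construction and Its Properties}

We are given a pattern $\pi$ and a partition instance with $k\le\frac1{12}\log_2\nu(\pi)$ integers. We shall choose lengths and volumes so that the sets $S$ minimizing $\Lambda$ represent the subsets of the integers, and $\Delta(S)$ measures how far the subset sum is from $B$. In this section, lengths and volumes may be zero. They are made positive in Section~\ref{sec:hard}.

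Take a component $K$ that attains $\nu(\pi)$, and divide its covered zones into groups from left to right. Group $g$ consists of the first ungrouped zone $F_g$ and all ungrouped zones containing the right endpoint of $F_g$. The zones $F_1,F_2,\dots$ are pairwise disjoint. Let $p_g$ be the size of group $g$, and set
\[ k_g=\begin{cases}1&\text{if }p_g\le12,\\
\lfloor\log_2((p_g-1)/3)\rfloor&\text{otherwise.}\end{cases} \]
In both cases $1+p_g\le2^{4k_g}$. A disjoint family uses at most one zone of each group, so $\nu(\pi)\le\prod_g(1+p_g)$, and therefore $\sum_gk_g\ge3k$. We keep only the groups in one residue class of $g$ modulo $3$, chosen so that their $k_g$ add up to at least $k$. We distribute $a_1,\dots,a_k$ among them, adding zeros so that group $g$ gets exactly $k_g$ integers.

Each kept group becomes a \emph{gadget}, and some of its zones become \emph{options}.
\begin{itemize}
\item If $p_g\le12$, the gadget is a \emph{switch}. Its only option is $F_g$, labelled with the integer of the group.
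\item Otherwise it is a \emph{selector}. It has $q=2^{k_g}$ options, which are the zones in positions $3,6,\dots,3q$ of the group. Note that $3q\le p_g-1$. The options are labelled with the $q$ subset sums of the integers of the group.
\end{itemize}
There are at most $n$ options in all. The sum $A$ of all their labels satisfies $B\le A\le2nB$. A set $S$ of zones is \emph{canonical} if it consists of exactly one option of each selector and the options of any set of switches. We write $a(S)$ for the sum of its labels. The values $a(S)$ are exactly the subset sums of $a_1,\dots,a_k$.

Within a gadget, let $Y_1,\dots,Y_q$ be the options from left to right, with $q=1$ for a switch. Let $\ell_c$ be the cell just before $Y_c$, let $h_c$ be the cell just after it, and let $j_c$ be a job covering it. The window of $j_c$ contains $\ell_c$, $Y_c$ and $h_c$. The jobs $j_c$ need not be distinct. Since the options have a common point,
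\begin{equation}\label{eq:ports}
\ell_{c'}\subseteq Y_c\iff c'>c,\qquad h_{c'}\subseteq Y_c\iff c'<c .
\end{equation}
The \emph{span} of the gadget consists of the cells from $\ell_1$ to $h_q$. For an option $Z_i$, we choose a job with window $M_i$ as its \emph{left pin} and a job with window $M_{i+1}$ as its \emph{right pin}.

\begin{lemma}\label{lem:spans}
The spans are disjoint, and no zone contains cells of two spans.
\end{lemma}
\begin{proof}
Consider kept groups $g$ and $g'\ge g+3$. Every zone of group $g$ ends before $F_{g+1}$ does, so the span of $g$ ends no later than $F_{g+1}$. Every zone of group $g'$ starts after $F_{g'-1}$ ends, so the span of $g'$ starts no earlier than the end of $F_{g'-1}$. Hence $F_{g+2}$ lies between the two spans. A zone containing a cell of each would have $F_{g+2}$ in its interior, contrary to Lemma~\ref{lem:zones}(b). \qed
\end{proof}

\begin{lemma}\label{lem:selector}
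The $2q$ pins of a selector are distinct, and the following hold.
\begin{itemize}
\item[(a)] A zone contains at most two of their windows, and it contains two if and only if it is an option of the selector.
\item[(b)] Some cell, called the \emph{centre}, lies in all their windows.
\item[(c)] A zone containing the centre contains the first or the last cell of each of their windows.
\end{itemize}
\end{lemma}
\begin{proof}
The indices of two options differ by at least $3$. This gives the distinctness and, with Lemma~\ref{lem:zones}(a), part (a).

Let $Z_f$ and $Z_l$ be the first and last zones of the group, so that $u_l\le v_{f+1}$. Every option $Z_i$ has $f+2\le i\le l-1$. Therefore $u_i<u_{i+1}\le v_{f+1}<v_i<v_{i+1}$, and the cell starting at $v_{f+1}$ can serve as the centre.

If a zone contained the centre but neither end cell of a pin's window, it would lie in the interior of that window. This is impossible, because the zone contains a window and the pin's window is minimal. \qed
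\end{proof}

The construction uses the parameters
\[ \theta_0=\frac{C}{2\beta},\qquad \theta=\frac{C}{8n\mu},\qquad
\eta=\frac{\beta\theta}{36n\mu},\qquad \epsilon=\frac{\eta}{3\mu A}. \]
We start with all lengths and volumes equal to zero and proceed in three levels. Time is added to cells in \emph{slots}. The length of a cell is the total length of its slots, and volumes given to the same job are added up.

\medskip\noindent\textbf{Level 1} makes the canonical sets the cheapest. In a switch, each pin gets volume $\theta_0$ and owns one slot of length $\theta_0$. The slot of the left pin is in the first cell of the option, and that of the right pin is in its last cell. In a selector, each pin gets volume $\theta$ and owns two slots of length $\theta$, in the first and the last cell of its window. The centre gets a further slot of length $2C/\mu$.

\medskip\noindent\textbf{Level 2} connects the gadgets. For every option $Y_c$, put a slot of length $\eta$ in each of $\ell_c$ and $h_c$, and give volume $\eta$ to $j_c$. In every gadget, give a further $\eta$ to $j_q$. For two consecutive gadgets, consider each cell $e$ from $h_q$ of the first up to, but not including, $\ell_1$ of the second. The right endpoint of $e$ lies in $K$, so some job $j$ has both $e$ and the next cell in its window. Put a slot of length $\eta$ in $e$ and give volume $\eta$ to $j$. We call the pair $(e,j)$ a \emph{relay}.

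\medskip\noindent\textbf{Level 3} encodes the integers. For an option with label $a$, reduce the volume of its left pin by $\epsilon\mu a$, and shorten each slot of that pin by $\epsilon\kappa a$. Finally, give a \emph{surplus} volume $\epsilon\beta(A-B)$ to the job $j_1$ of the first gadget.

\medskip
Since $\epsilon\mu A=\eta/3<\theta<\theta_0$, every pin keeps a positive volume. As $\kappa<\mu$, this volume is at most the length of any slot the pin owns.

\begin{lemma}\label{lem:level1}
After Level 1, $\Lambda$ takes the same value on all canonical sets, and it is larger by at least $\beta\theta$ on every other set.
\end{lemma}
\begin{proof}
We have $\Lambda(S)-\Lambda(\emptyset)=C|S|-\mu L'+\kappa w'$, where $L'$ is the length of the slots outside $V(S)$ and $w'$ is the volume of the pins with no cell in $V(S)$. Assign a zone of $S$ to a gadget if it contains a cell of its span. By Lemma~\ref{lem:spans}, the difference is the sum of one contribution from each gadget and $C$ for each unassigned zone. Suppose that $t$ zones are assigned to a gadget.

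For a switch, $t=0$ contributes $0$. The option alone contributes $C-2\mu\theta_0+2\kappa\theta_0=0$. Any other single zone contains at most one of the two slots, by Lemma~\ref{lem:zones}(a). As $\mu\theta_0\le3C/4$, it contributes at least $C/4$. If $t\ge2$, the contribution is at least $2C-2\mu\theta_0\ge C/2$.

For a selector, the slots of the pins have total length $4q\theta\le C/(2\mu)$. If the centre is in $V(S)$, the contribution is therefore at least $0$. If $t\ge2$, it is at least $2C-2C-C/2=-C/2$. In the remaining case there is one zone, and it contains the centre. Suppose that it contains the windows of $r$ pins. By Lemma~\ref{lem:selector}(c), it contains both slots of these pins and exactly one slot of each other pin. The contribution is
\[ C-2C-\mu\theta(2q+r)+\kappa\theta r=-C-2q\mu\theta-\beta\theta r . \]
By Lemma~\ref{lem:selector}(a), $r=2$ for an option and $r\le1$ otherwise. The lemma follows because $\beta\theta\le C/8$. \qed
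\end{proof}

\begin{lemma}\label{lem:values}
After all three levels, there is a number $\Lambda^*$ such that every canonical set $S$ satisfies
\[ \Lambda(S)=\Lambda^*,\qquad \Delta(S)=\epsilon\beta\,(B-a(S)), \]
and every other set satisfies $\Lambda(S)\ge\Lambda^*+\beta\theta/2$.
\end{lemma}
\begin{proof}
Let $S$ be canonical and $V=V(S)$. The centres, and the windows of the pins of the options in $S$, have no cell in $V$. Every other pin has exactly one slot in $V$. Hence Level 1 adds the same amount to $L(V)$ and to $w(V)$.

In a selector, let $Y_c$ be the option in $S$. In a switch, let $c=1$, whether or not its option is in $S$. By (\ref{eq:ports}), the Level 2 slots of the options that lie in $V$ are those in $\ell_1,\dots,\ell_c,h_c,\dots,h_q$. All relay cells lie in $V$ as well. In particular, every job used in Level 2 has a cell in $V$. Level 2 thus adds $(q+1)\eta$ per gadget and $\eta$ per relay to both $L(V)$ and $w(V)$, independently of $S$.

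In Level 3, an option in $S$ affects neither $L(V)$ nor $w(V)$. An option outside $S$ with label $a$ lowers $L(V)$ by $\epsilon\kappa a$ and $w(V)$ by $\epsilon\mu a$. This leaves $\Lambda(S)$ unchanged and raises $\Delta(S)$ by $\epsilon\beta a$. The surplus always counts in $w(V)$. So $\Lambda$ is constant on the canonical sets, and
\[ \Delta(S)=\epsilon\beta(A-a(S))-\epsilon\beta(A-B)=\epsilon\beta(B-a(S)). \]

For the last claim, note that Level 2 adds at most $4n\eta$ in length and $4n\eta$ in volume. The changes of Level 3 have total absolute value at most $\epsilon A(\mu+2\kappa+\beta)\le\eta$. Together the two levels change $\Lambda$ on any set by at most $9n\eta\mu=\beta\theta/4$. The claim now follows from Lemma~\ref{lem:level1}. \qed
\end{proof}

\begin{lemma}\label{lem:fill}
If $S$ is canonical and $a(S)=B$, then some allocation gives exactly $L_e$ units of work to each cell $e\in V(S)$, and at most $L_e$ units to each other cell $e$.
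\end{lemma}
\begin{proof}
We first place everything except the surplus. A pin of an option in $S$ goes into one of its own slots. Every other pin goes into its slot in $V(S)$. If it is the left pin of an option with label $a$, it leaves a \emph{hole} of size $\epsilon\beta a$ there.

Define $c$ for each gadget as in the previous proof. The volume given to $j_{c'}$ for the option $Y_{c'}$ fills the slot in $\ell_{c'}$ if $c'\le c$, and the slot in $h_{c'}$ if $c'>c$. The further volume of $j_q$ fills the slot in $h_c$, which lies in its window by (\ref{eq:ports}). Each relay fills its own slot. All slots in $V(S)$ are now full except for the holes. Their total size is $\epsilon\beta(A-B)\le\eta/3$, which equals the surplus.

To carry the surplus to the holes, we form a list of cell--job pairs. For each gadget from left to right, we write down
\[ (\ell_1,j_1),\quad(\ell_c,j_c),\quad(h_c,j_q), \]
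followed by the relays that lead to the next gadget. In each pair, the cell belongs to $V(S)$ and holds at least $\eta$ units of the job. The window of the job contains the cell of the next pair, by (\ref{eq:ports}) and the choice of the relays. No pair occurs more than twice. Moreover, every hole lies in $Y_1\cup Y_q$ for its gadget, and hence in the window of a listed job.

Consider a hole of size $z$. Take $z$ units of the surplus, which belongs to the first listed job. Put them in the cell of the second pair and take out $z$ units of the job of that pair. Put these in the cell of the third pair, and continue in this way until the job in hand has the hole in its window. Then put the $z$ units in the hole. The total work in every other cell is unchanged. Over all holes, at most $2\eta/3$ units are taken from any pair, so every step is possible. \qed
\end{proof}

\section{Proof of Hardness}\label{sec:hard}

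We now perturb the construction so that it has exactly the pattern $\pi$, and compare its optimal energy with $\rho W+\Lambda^*$.

\begin{theorem}\label{thm:lower}
Fix $P$ and $C$ as in Section 1. There is a polynomial-time algorithm that takes a pattern $\pi$ and a partition instance with $k\le\frac1{12}\log_2\nu(\pi)$ integers, and returns a rational instance with pattern $\pi$ and rationals $E^*$ and $\gamma>0$ with the following property. If a partition exists, then $\OPT\le E^*-\gamma$. Otherwise $\OPT\ge E^*+\gamma$.
\end{theorem}
\begin{proof}
Let $T$ be one more than the total length after Level 3, and let $y=\epsilon\beta/4\le T$. Choose positive rationals $\gamma$ and $\zeta$, each within a factor of two of the largest value allowed by
\[ 8\gamma\le\min\Big\{\frac{\beta\theta}{2},\frac{c_0y^2}{T}\Big\},\qquad
5n\zeta\le\min\Big\{1,\;y,\;\frac{\gamma}{P(0)}\Big\}. \]
Increase every cell length by an amount in $[\zeta,2\zeta]$, and every volume by an amount in $(0,\zeta/n]$, so that all the results are rational. We obtain an instance with pattern $\pi$ whose horizon has length at most $T$. The increases add up to at most $5n\zeta$. They therefore change each $\Delta(S)$ by at most $y$ and, since $\mu\le P(0)$, each $\Lambda(S)$ by at most $\gamma$.

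Let $W$ be the total volume of this instance, and let $E^*$ be a rational within $\gamma$ of $\rho W+\Lambda^*+4\gamma$. We have $T=O(n)$, and both $1/\gamma$ and $1/\zeta$ are bounded by a polynomial in $n$ and $B$. So $O(\log(nB))$ bits of the constants $C,\rho,\beta,\kappa$ suffice, and the construction takes polynomial time. By Lemma~\ref{lem:formula}, it remains to show that $\min_{S,x}E(S,x)$ is at most $\Lambda^*+\gamma$ if a partition exists, and at least $\Lambda^*+7\gamma$ otherwise.

$(\Rightarrow)$ Suppose that a partition exists, and take a canonical $S$ with $a(S)=B$. Start from the allocation of Lemma~\ref{lem:fill}, and put the added volume of each job in any cell of its window. A cell receives at most $\zeta$ added work, which is at most its added length. Hence $s_e\le1$ for every cell, and all the terms $R^+(s_e)$ vanish.

Write $L$ for the lengths before the increase. Since $R$ is convex and is at most $P(0)$ on $[0,1]$, a cell $e\in V(S)$ contributes at most $\beta L_e+2\zeta P(0)$ to $E(S,x)$. Before the increase we had $\Delta(S)=0$, and so $\Lambda^*=C|S|+\beta L(V(S))$. It follows that
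\[ E(S,x)\le\Lambda^*+4n\zeta P(0)\le\Lambda^*+\gamma . \]

$(\Leftarrow)$ Suppose that no partition exists, and take any $S$ and $x$.

\smallskip\noindent\textbf{Case 1.} $S$ is not canonical. Lemmas~\ref{lem:tangent} and~\ref{lem:values} give
\[ E(S,x)\ge\Lambda^*+\beta\theta/2-\gamma\ge\Lambda^*+7\gamma . \]

\noindent\textbf{Case 2.} $S$ is canonical. Then $|B-a(S)|\ge1$, so Lemma~\ref{lem:values} gives $|\Delta(S)|\ge4y-y\ge2y$ in the final instance. By Lemma~\ref{lem:tangent},
\[ E(S,x)\ge\Lambda^*-\gamma+c_0y^2/T\ge\Lambda^*+7\gamma . \]
\qed
\end{proof}

\section{Proof of Tightness}

In this section, we give the matching algorithm and derive the classification. We need the following result of Yao et al.\ \cite{yao}.

\begin{lemma}\label{lem:yds}
{\rm\cite{yao}} On a rational instance, the YDS algorithm computes in polynomial time a rational allocation that minimizes $\sum_eL_ef(s_e)$ simultaneously for all continuously differentiable convex functions $f$.
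\end{lemma}

For a set $V$ of cells, let $D(V)=\min_x\sum_{e\in V}L_eR^-(s_e)$. Also let $D^+=\min_x\sum_eL_eR^+(s_e)$.

\begin{lemma}\label{lem:split}
$\OPT=\rho W+D^++\min_S\big(C|S|+D(V(S))\big)$. Each of the numbers $D^+$ and $D(V)$ is obtained from one run of the YDS algorithm.
\end{lemma}
\begin{proof}
The allocations form a product of simplices. Therefore, for continuously differentiable convex functions $f_e$, an allocation minimizes $\sum_eL_ef_e(s_e)$ if and only if each job uses only those cells of its window in which the marginal cost $f_e'(s_e)$ is smallest.

Fix $S$, let $x$ minimize $E(S,x)$, and let $\lambda_e$ be its marginal costs. The derivatives of $R^+$ and $R^-$ are never both nonzero. Hence the marginal costs for the two sums in $E(S,x)$ are $\max\{\lambda_e,0\}$ and $\min\{\lambda_e,0\}$. Both are non-decreasing functions of $\lambda_e$, so $x$ minimizes each sum separately. The formula now follows from Lemma~\ref{lem:formula}.

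Lemma~\ref{lem:yds} gives $D^+$ directly. For $D(V)$, recall that $R^-$ is non-increasing. A job with a cell in $V$ may therefore be allocated entirely within $V$. We delete the other jobs, contract the cells outside $V$, and apply Lemma~\ref{lem:yds} to what remains. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $P$ and $C$ as in Section 1. For every rational instance with pattern $\pi$, the value $\OPT$ can be computed within $2^{-b}$ in time $\nu(\pi)^2$ times a polynomial in $b$ and the size of the instance.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:split}, we must minimize $C|S|+D(V(S))$. Call a set of zones \emph{thin} if it is the union of two families of pairwise disjoint zones. No zone of an optimal $S$ lies in the union of the others, since dropping it would save $C$. By Lemma~\ref{lem:zones}(d), the zones in odd positions of $S$ are then pairwise disjoint, and so are those in even positions. Thus an optimal $S$ and all its subsets are thin. Each component has at most $\nu(\pi)^2$ thin sets of covered zones. We list them by generating the disjoint families by backtracking and taking all pairs.

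Build a directed acyclic graph whose vertices are $-1$, $m+1$ and the indices of the uncovered zones. For vertices $i<i'$, let $X_{ii'}$ be the set of cells that come after $Z_i$ and before $Z_{i'}$, where $-1$ and $m+1$ impose no condition. The arc $(i,i')$ has as its cost the sum of the following terms:
\begin{itemize}
\item $C$, if $i'\le m$;
\item $D(V)$, where $V$ consists of the cells of $X_{ii'}$ that lie in no window;
\item for each component $K$, the minimum of $C|S'|+D(V)$ over the thin sets $S'$ of covered zones in $K$ with indices between $i$ and $i'$, where $V$ consists of the cells of $X_{ii'}\cap V(S')$ whose interiors lie in $K$.
\end{itemize}

Take a path from $-1$ to $m+1$, and a set $S'$ for each of its arcs and each component. Let $S$ consist of the zones on the path and the zones in these sets. A cell that lies in no zone of the path belongs to $X_{ii'}$ for exactly one arc of the path. It then lies in no zone of index at most $i$ or at least $i'$. Hence the sets $V$ above partition $V(S)$.

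No window contains cells of two of these sets. For sets of the same arc, this follows from the definition of a component. For sets of different arcs, such a window would cover a zone of the path. The function $D$ is therefore additive over the partition, and the terms add up to $C|S|+D(V(S))$. Every thin $S$ arises in this way, so a shortest path gives the required minimum.

There are $O(n^2)$ arcs and at most $n$ components, so we run the YDS algorithm $O(n^3\nu(\pi)^2)$ times. The cost of a path, like $\rho W+D^+$, is a sum of polynomially many terms $C$, $\rho W$ and $L_eR^{\pm}(s)$ with rational $s$ of polynomial length. It suffices to compute each term within $2^{-b}/n^{O(1)}$, which takes polynomial time. \qed
\end{proof}

The following corollaries hold for every fixed processor as in Section 1.

\begin{corollary}\label{cor:class}
Restrict the problem to instances whose patterns belong to an arbitrary set $\Pi$.
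\begin{itemize}
\item[(a)] If $\nu(\pi)\le(n+1)^d$ on $\Pi$ for some constant $d$, it can be solved in polynomial time.
\item[(b)] Otherwise, under non-uniform ETH, it cannot be solved in polynomial time, or even in time $\nu(\pi)^{\xi}$ times a polynomial. Here $\xi>0$ depends only on the constant $\delta$ of the hypothesis.
\item[(c)] If a pattern in $\Pi$ with $\nu(\pi)\ge2^k$ can be produced for every $k$ in time polynomial in $k$, then solving the problem is NP-hard, and so is deciding whether $\OPT$ is at most a given rational.
\end{itemize}
\end{corollary}
\begin{proof}
Parts (a) and (c) follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}, respectively. For (b), take a sequence of patterns in $\Pi$ along which $\nu\to\infty$ and $n=\nu^{o(1)}$. For some $N=\Theta(\log\nu)$, with absolute constants, formulas with $N$ clauses reduce to partition instances with at most $\frac1{12}\log_2\nu$ integers. With the pattern as advice, Theorem~\ref{thm:lower} and the assumed algorithm decide these formulas in time $\nu^{\xi+o(1)}$. This gives circuits of size $\nu^{O(\xi)+o(1)}$. For small enough $\xi$, that is less than $2^{\delta N}$ for infinitely many $N$. \qed
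\end{proof}

\begin{corollary}\label{cor:local}
The problem is NP-hard on instances in which each window contains at most two others, each window meets at most four others, and no time lies in three windows. It can be solved in polynomial time if each window has at most one other in its interior, or if each window meets at most three others.
\end{corollary}
\begin{proof}
For the hardness, take the windows $[6t,6t+7]$, $[6t+2,6t+3]$ and $[6t+4,6t+5]$ for $0\le t<k$. They satisfy the three conditions and form one component. The $k$ zones $[6t+2,6t+5]$ are covered and disjoint, so $\nu\ge2^k$ and Corollary~\ref{cor:class}(c) applies.

A window that covers a zone has two minimal windows in its interior. In the first polynomial case we therefore have $\nu=1$.

In the second case, note that every covered zone is covered by an inclusion-maximal window $I$. Suppose that both endpoints of $I$ lie inside its component. Each of them is then interior to another window, and these two windows differ because $I$ is maximal. With the two minimal windows inside it, $I$ would meet four others. So $I$ shares an endpoint with its component. A component has at most two such maximal windows. Each contains at most three minimal windows and so covers at most two zones. Hence $\nu\le2^4$. \qed
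\end{proof}

\begin{corollary}\label{cor:tau}
Instances with at most $\tau$ pairwise disjoint windows can be solved in time $n^{2\tau}$ times a polynomial. Under ETH, there is no function $f$ for which they can be solved in time $f(\tau)\,|I|^{o(\tau)}$, where $|I|$ is the length of the input.
\end{corollary}
\begin{proof}
There are at most $n-1$ covered zones, and each contains a window. A disjoint family thus has at most $\tau$ members, so $\nu\le n^\tau$ and Theorem~\ref{thm:upper} applies.

For the lower bound, let $\tau,p\ge2$. Take the windows $[t,t+p-1]$ for $1\le t\le\tau p$, and one window having all of them in its interior. At most $\tau$ windows are pairwise disjoint. The zones $[t,t+p]$ with $1\le t<\tau p$ are covered. Choosing one $t$ from each range $(2gp,(2g+1)p]$, for $0\le g<\lfloor\tau/2\rfloor$, gives a disjoint family. Hence $\nu\ge p^{\lfloor\tau/2\rfloor}$.

For fixed $\tau$, Theorem~\ref{thm:lower} therefore encodes a formula with $N$ clauses using $p=2^{O(N/\tau)}$, in time $2^{O(N/\tau)}N^{O(1)}$. By taking $\tau$ large enough, an algorithm of the stated kind would decide satisfiability in time $O(2^{\delta N})$ for any given $\delta>0$. \qed
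\end{proof}

\end{document}
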